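# True Robustness Guarantees for Adversarial Training on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that adversarial training of a two-layer Leaky ReLU network, with a cheap first-order attack, yields robustness against the *optimal* adversary on linearly separable data. The result holds for every width, every initialization, and every perturbation budget below the margin. In this setting, Mianjy and Arora bounded a relaxed, $\beta$-robust error using $O(\epsilon^{-2})$ samples and $O(\epsilon^{-5})$ gradient evaluations, and left the true robust error ($\beta=0$) open. We reach true robust error $\epsilon$ with $\epsilon^{-1-o(1)}$ samples and gradient evaluations. The outer loop is unchanged. The attack draws one Gaussian vector, uses it to fix the slopes of some neurons, and takes $O(\log^{2/3}(1/\epsilon))$ projected gradient steps. For budget $\nu$ and initial norm $\omega$, the cost grows as $\exp(O((\nu\omega)^{2/3}))$, and under Gap-ETH no attack can improve the exponent $2/3$. For small initializations, we give an attack whose cost is polynomial in all parameters.

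## 1 Introduction

A neural network that is accurate on clean inputs can often be fooled by a slight change of the input [SZS+14]. The usual remedy is adversarial training [MMS+18]: an inner loop searches for a harmful perturbation of each example, and an outer loop takes a gradient step on the perturbed example.

The inner problem is non-convex, so an efficient attack may miss adversarial examples that a stronger adversary would find. A network can then resist the attack it was trained on without being robust. An end-to-end theory has to rule this out, and it cannot do so by assuming that the inner problem is solved exactly.

Mianjy and Arora [MA23] analyze both loops for two-layer Leaky ReLU networks on separable data. Their main theorem counts an example as an error only if some perturbation misclassifies it by a normalized margin $\beta$, where $\beta$ must be proportional to the perturbation budget. They ask for a guarantee at $\beta=0$. We give one, with the same network, data assumption and outer loop, and a modified attack. We make four contributions.

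1. We give a $K$-step attack that comes within $O(\nu\|W\|_F/\sqrt K)$ of the global optimum with probability at least $\frac12e^{-K/2}$, in any dimension and at any width (Theorem 3.2).
2. We show that one run of this attack per example suffices for every $\beta\ge0$ (Theorem 3.4). The total cost is $\epsilon^{-1-o(1)}$ at $\beta=0$. At the value of $\beta$ used in [MA23], it is $O(1/\epsilon)$.
3. For inverse-polynomially small initialization, we obtain true robust error $\epsilon$ from $O(1/\epsilon)$ samples, in time polynomial in all parameters (Theorem 3.7).
4. Under Gap-ETH, we show that the exponents in our dependence on $\beta$ and on the initialization are optimal among all attacks (Theorem 3.8).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$. The rows of $W$ are $w_r$, and $\delta[i]$ is the $i$-th coordinate of $\delta$. Also, $[T]=\{1,\dots,T\}$ and $(z)_+=\max\{z,0\}$. Logarithms are natural.

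### 1.1 Related Work

**Linear models.** For linear predictors the optimal attack has a closed form. Adversarial training has been analyzed on separable data [CRWP19, LXXZ20], under label noise [ZFG21], and recently with large step sizes [FP26]. The difficulty we address does not arise there.

**Non-linear models.** For wide networks near initialization, [GCL+19, ZPD+20] bound the training loss with respect to the attack used in training. Li and Telgarsky [LT23] bound the true robust test error for general distributions, but assume an oracle for the optimal attack. Benign overfitting of adversarial training in a particular noisy data model is studied in [WZA24].

Other works address the inner problem directly. It becomes concave for smooth losses with a sufficiently large penalty on the perturbation [SND18]. Semidefinite programming gives attacks on two-layer networks [ADV19]. Certified defenses [WK18, RSL18] replace the attack by a relaxation, and so change the training objective.

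The closest work is [MA23]. To our knowledge, it gives the best previous oracle-free guarantee for arbitrary width and initialization. Our results go beyond it in three respects.

- We bound the true robust error. For a Leaky ReLU slope $\alpha\le1/2$, the relaxed error bounded in [MA23] is at most the clean error (see Section 3).
- The exponent of $1/\epsilon$ drops from $2$ for samples, and from $5$ for computation, to $1+o(1)$ for both.
- We prove computational lower bounds with matching exponents.

**Techniques we build on.** Our analysis of the outer loop uses the Perceptron argument of [BGMSS18, FCG21], which [MA23] adapted to perturbed examples. Logarithmic growth of the weights, and the benefit of large steps, are known in standard training [JT18, WBTY24, CWM+24]. Linearizing the concave part of an objective is the basic step of the concave-convex procedure [YR03], and random starts for PGD appear in [MMS+18].

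The Gaussian shift estimate we use comes from Talagrand's proof of the dual Sudakov inequality [PTJ86, LT91]. Clustering of neurons under small initialization is a known phenomenon [MBG18, LLWA21], and encoding 3-SAT in a network goes back to at least [KBD+17]. Our main new observation is that the attack's success probability can be traded against the exponential tail of the loss at a total price of only $T^{o(1)}$ over $T$ iterations.

Section 2 describes the model and the algorithms. Section 3 states the results and proves the main theorem, and Section 4 discusses what remains open. All other proofs are in the appendix.

## 2 Preliminaries

The network is $f_W(x)=\sum_{r=1}^m a_r\sigma(w_r\cdot x)$, where $\sigma(z)=\max\{\alpha z,z\}$ and $\alpha\in(0,1]$. In all gradients we take $\sigma'(z)=1$ for $z\ge0$ and $\sigma'(z)=\alpha$ otherwise. The top layer $a\in\{\pm\kappa\}^m$ is arbitrary and fixed. The hidden layer starts at any $W_1$ with $\|W_1\|_F\le\omega$.

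We set $\kappa=1/\sqrt m$ throughout. This loses no generality. For general $\kappa$, multiply $W$ and $\omega$ by $\kappa\sqrt m$, multiply the step size by $\kappa^2m$, and divide $a$ and $\beta$ by $\kappa\sqrt m$. The functions computed during training and their errors do not change. With this normalization, Cauchy–Schwarz gives

$$|f_W(x)-f_W(x')|\le\|W\|_F\|x-x'\|,\qquad |f_W(x)-f_{W'}(x)|\le\|W-W'\|_F\|x\|.\tag{1}$$

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ come from a distribution $\mathcal D$. The adversary may move $x$ anywhere in $\Delta(x)=\{\delta:\|\delta-x\|\le\nu\}$, where $\nu>0$. Counting ties as errors, the robust error is

$$\varepsilon_{\rm rob}(W)=\mathbb P\Big\{\min_{\delta\in\Delta(x)}yf_W(\delta)\le0\Big\}.$$

The margin $yf_W(\delta)$ fails to be convex in $\delta$ only because of the neurons in $\mathcal N=\{r:ya_r<0\}$. Given slopes $s\in\{\alpha,1\}^{\mathcal N}$, define

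$$h_s(\delta)=\sum_{r\notin\mathcal N}ya_r\,\sigma(w_r\cdot\delta)+\sum_{r\in\mathcal N}ya_r\,s_r\,w_r\cdot\delta .\tag{2}$$

This function is convex, and $h_s\ge yf_W$ because $\sigma(z)\ge s_rz$. Our attack reads the slopes at a random point and runs projected gradient descent (PGD) on $h_s$.

**Algorithm 1** `Atk`: PGD with randomly frozen slopes

> **Input:** example $(x,y)$, weights $W$, number of steps $K$.
>
> 1. Let $L=(1-\alpha)\|W\|_F$. If $L=0$, then $f_W$ is linear; return a minimizer of $yf_W$ on $\Delta(x)$.
> 2. Draw $\xi\sim N(0,\frac{\nu^2}{K}I_d)$ and set $s_r=\sigma'(w_r\cdot(x+\xi))$ for $r\in\mathcal N$.
> 3. Set $\delta^0=x$ and $\lambda=\nu/(L\sqrt K)$. For $k=0,\dots,K-1$, let $\delta^{k+1}=\Pi_{\Delta(x)}(\delta^k-\lambda\nabla h_s(\delta^k))$.
>
> **Output:** the point $\delta_{\rm atk}\in\{\delta^1,\dots,\delta^K\}$ with the smallest value of $yf_W$.

When $d\gg K$, the point $x+\xi$ typically lies far outside $\Delta(x)$. It serves only to choose the slopes, and the output always lies in $\Delta(x)$. Each step takes $O(md)$ arithmetic operations.

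The outer loop is that of [MA23], with the cross-entropy loss $\ell(z)=\log(1+e^{-z})$.

**Algorithm 2** `AdvTr`: Adversarial training

> **Input:** step size $\eta$, number of iterations $T$, number of attack steps $K$.
>
> For $t=1,\dots,T$:
> 1. Draw $(x_t,y_t)\sim\mathcal D$ and let $\delta_t=\mathtt{Atk}(x_t,y_t,W_t,K)$.
> 2. Set $W_{t+1}=W_t-\eta\nabla_W\,\ell(y_tf_{W_t}(\delta_t))$, holding $\delta_t$ fixed.
>
> **Output:** $W_\tau$, with $\tau$ uniform on $[T]$.

## 3 Main Results

We recall the relaxed error of [MA23], so that one theorem covers both their setting and ours.

**Definition 3.1 (Effective attacks).** For $\beta\ge0$, a point $\delta\in\Delta(x)$ is *$\beta$-effective* if $yf_W(\delta)\le-\beta\|W\|_F$. The *$\beta$-robust error* $\varepsilon_\beta(W)$ is the probability over $(x,y)\sim\mathcal D$ that such a point exists. Thus $\varepsilon_0=\varepsilon_{\rm rob}$.

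We parametrize $\beta=b(1-\alpha)\nu$ with $b\ge0$. The main theorem of [MA23] requires $b\ge2$. Its corollary for small $\beta$ shrinks $\kappa$, which rescales the network and leaves $b=2$.

This restriction matters. If $\alpha\le1/2$ and $b\ge2$, then $\beta\ge\nu$. By (1), a $\beta$-effective attack then exists only when $yf_W(x)\le0$, that is, when the clean example is already an error.

Our first result compares Algorithm 1 with the optimal attack. It assumes nothing about the network or the example.

**Theorem 3.2.** *For every $W$, $(x,y)$ and integer $K\ge1$, with probability at least $\frac12e^{-K/2}$ the output of Algorithm 1 satisfies*

$$yf_W(\delta_{\rm atk})\le\min_{\delta\in\Delta(x)}yf_W(\delta)+\frac{3(1-\alpha)\nu\|W\|_F}{\sqrt K}.$$

For training, we use the data assumption of [MA23].

**Assumption 3.3.** There are a unit vector $v_*$ and numbers $R\ge\gamma>\nu$ such that $\|x\|\le R$ and $y\,v_*\cdot x\ge\gamma$ almost surely under $\mathcal D$.

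Put $B=R+\nu$ and $\mu=\alpha(\gamma-\nu)$, so that $\mu\le B$. For given $\eta$ and $T$, define

$$\Lambda=\omega+\frac{1+\eta B^2+2\log T}{\mu},\qquad S=\frac{\omega+\Lambda}{\eta\mu},\qquad A=(1-\alpha)\nu\Lambda.\tag{3}$$

Expectations below are over the examples, the attack's randomness, and $\tau$.

**Theorem 3.4 (Convergence of Algorithm 2).** *Suppose Assumption 3.3 holds. For every width, every $\|W_1\|_F\le\omega$, every $\eta>0$, all integers $T,K\ge1$, and every $\beta=b(1-\alpha)\nu$ with $b\ge0$,*

$$\mathbb E\,\varepsilon_\beta(W_\tau)\le4\exp\Big(\frac K2+\Big(\frac3{\sqrt K}-b\Big)_+A\Big)\frac ST .$$

*In particular, if $K$ is the least positive integer with $K\ge\min\{9/b^2,(3A)^{2/3}\}$, where $9/0=\infty$, then*

$$\mathbb E\,\varepsilon_\beta(W_\tau)\le4e^{3K/2}\,\frac ST .$$

To state the consequences, fix $\epsilon\in(0,1]$ and let

$$Q=\frac{B^2(1+\omega\mu)}{\mu^2\epsilon},\qquad\rho=\frac{(1-\alpha)\nu}{\alpha(\gamma-\nu)}.$$

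**True Robustness.** For a fixed step size, $A=O(\log T)$. Hence $e^{3K/2}=T^{o(1)}$ even at $b=0$. The next corollary uses the largest step size allowed in [MA23].

**Corollary 3.5.** *Let $\eta=1/B^2$, $q=\log(eQ)$, and*

$$E=C\big(1+(\nu\omega)^{2/3}+(\rho q)^{2/3}+\rho^2\big),$$

*where $C$ is a suitable absolute constant. Take $T=\lceil Qq\,e^{E}\rceil$, and choose $K$ as in Theorem 3.4 with $b=0$. Then $K\le E/3$ and $\mathbb E\,\varepsilon_{\rm rob}(W_\tau)\le\epsilon$.*

With the other parameters fixed, the numbers of samples and of gradient evaluations are both

$$\frac1\epsilon\exp\Big(O\big(\log^{2/3}\tfrac1\epsilon\big)\Big)=\epsilon^{-1-o(1)},$$

independently of $m$ and $d$. The exponent $1$ is optimal, since in general $\Omega(1/\epsilon)$ samples are needed even for the clean error [EHKV89].

**Rates for Positive $\beta$.** When $b>0$, the overhead of the attack is bounded in terms of $b$ alone.

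**Corollary 3.6.** *Let $b>0$, $K=\lceil9/b^2\rceil$, $T=\lceil8e^{K/2}Q\rceil$ and $\eta=(1+2\log T)/B^2$. Then $\mathbb E\,\varepsilon_\beta(W_\tau)\le\epsilon$.*

For $b=2$, this gives error $\epsilon$ with three attack steps per example and at most $\lceil36Q\rceil$ iterations. By comparison, Theorem 3.4 of [MA23] gives error $2\epsilon$ with $64B^2(1+\omega\gamma\alpha\epsilon)/(\mu\epsilon)^2$ iterations, and its worst-case gradient count is of order $\epsilon^{-5}$. Keeping their step size $\eta=1/B^2$ would cost us one logarithmic factor.

**Small Initialization.** The factor $e^{O(\rho^2)}$ in Corollary 3.5 is a constant when, for example, $\alpha$ is fixed and $\nu\le0.99\gamma$. It grows quickly as $\nu\to\gamma$ or $\alpha\to0$. For small initializations, a different attack removes every super-polynomial factor.

**Theorem 3.7.** *Suppose Assumption 3.3 holds and $\omega BS\sqrt m\le1/121$. There is a deterministic attack, using at most $4\lceil\nu^2(\omega+\Lambda)^2\rceil$ gradient steps per example, with which Algorithm 2 satisfies $\mathbb E\,\varepsilon_{\rm rob}(W_\tau)\le22S/T$.*

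*In particular, if $\omega\le\mu^2/(500\sqrt mB^3)$ and $\eta=(1+2\log T)/B^2$, then $T=\lceil88B^2/(\mu^2\epsilon)\rceil$ iterations give $\mathbb E\,\varepsilon_{\rm rob}(W_\tau)\le\epsilon$. Each iteration uses $O(1+\nu^2\mu^{-2}\log^2(eT))$ attack steps.*

**Optimality of the Exponents.** Fix $\alpha,\nu,\gamma,R$ and $\epsilon$. Up to polynomial factors, Theorem 3.4 then gives running time

$$\exp\Big(O\big(\min\{b^{-2},(\nu\omega)^{2/3}\}\big)\Big).\tag{4}$$

We show that this is optimal under the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Din16, MR17]. The hypothesis concerns 3-CNF formulas with $n$ variables and at most $Dn$ clauses. It asserts that, for some constants $c_0,\theta,D>0$, no randomized algorithm with running time $O(2^{c_0n})$ and error probability at most $1/3$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\theta$ fraction of the clauses.

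**Theorem 3.8.** *Fix a rational $\alpha\in(0,1)$ and assume randomized Gap-ETH. There are constants $c,C>0$ with the following property. Consider instances in which*

- *$d=n+1$, $m\le Cn$ and $\|W_1\|_F\le Cn^{3/2}$;*
- *$\nu=1$, and $\mathcal D$ is the point mass at $(x,y)=(2e_0,+1)$, so that $\gamma=R=2$;*
- *$\beta=c/\sqrt n$.*

*Say that an algorithm succeeds on $(a,W_1)$ if it outputs attacks $\delta_t\in\Delta(x)$ and step sizes $\eta_t\in[0,2^{cn}]$ for which the updates of Algorithm 2 reach an iterate with $\varepsilon_\beta(W_t)<1$. No randomized algorithm running in time $2^{cn}$ succeeds with probability at least $1/2$ on all such instances for all large $n$.*

Since $\varepsilon_{\rm rob}\ge\varepsilon_\beta$, the same holds for the true robust error. On these instances both $b^{-2}$ and $(\nu\omega)^{2/3}$ are $O(n)$. Thus no attack can replace $O(\cdot)$ by $o(\cdot)$ in (4), even if it may also choose the step sizes in this range.

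**Role of the Random Slopes.** The attack of [MA23] runs PGD from $x$ on a function of $yf_W$. Its dependence on the initialization is unconditionally worse than ours.

**Proposition 3.9.** *Fix $\alpha\in(0,1)$. For all large $\omega$, there is an instance with $d=m=2$, $\nu=1$ and $\gamma=R=2$ on which Algorithm 2, run with that attack and $\eta\le1/B^2$, has $\varepsilon_{\rm rob}(W_t)=1$ for its first $e^{\Omega(\omega)}$ iterations.*

### 3.1 Proof Sketch

Let $z_t=y_tf_{W_t}(\delta_t)$ be the margin on the attacked example. Let $g_t=-\ell'(z_t)=1/(1+e^{z_t})$ be the weight of the resulting update. Whatever the attack does, the outer loop has a limited total weight to spend.

**Lemma 3.10.** *Under Assumption 3.3, for any choice of the points $\delta_t\in\Delta(x_t)$, almost surely*

$$\max_{t\le T+1}\|W_t\|_F\le\Lambda\qquad\text{and}\qquad\sum_{t=1}^Tg_t\le S.$$

We charge every vulnerable example against this total. The attack need not find a misclassified point, because a point of margin $z\ge0$ still has weight at least $e^{-z}/2$.

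By Theorem 3.2, an example that admits an adversarial perturbation has expected weight at least $\frac14\exp(-K/2-3A/\sqrt K)$. The two terms in the exponent balance at $K\asymp A^{2/3}$. The logarithmic norm bound in Lemma 3.10 is what makes this factor $T^{-o(1)}$. The $O(\sqrt T)$ norm bound of [MA23] would not suffice.

*Proof of Theorem 3.4.* Let $I_t$ indicate that $(x_t,y_t)$ admits a $\beta$-effective attack on $W_t$. The example is independent of $W_t$, so $\mathbb EI_t=\mathbb E\,\varepsilon_\beta(W_t)$. Put $Z=(3/\sqrt K-b)_+A$.

Condition on the first $t-1$ iterations and on $(x_t,y_t)$, and suppose $I_t=1$. By Theorem 3.2 and Lemma 3.10, with probability at least $\frac12e^{-K/2}$,

$$z_t\le\Big(\frac3{\sqrt K}-b\Big)(1-\alpha)\nu\|W_t\|_F\le Z.$$

On this event, $g_t\ge1/(1+e^Z)\ge\frac12e^{-Z}$. Since $g_t$ is always nonnegative,

$$\mathbb Eg_t\ge\tfrac14e^{-K/2-Z}\,\mathbb E\,\varepsilon_\beta(W_t).$$

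Summing over $t$ and using $\sum_tg_t\le S$ proves the first claim.

For the second claim, $K\ge9/b^2$ implies $Z=0$, while $K\ge(3A)^{2/3}$ implies $Z\le3A/\sqrt K\le K$. ∎

## 4 Discussion

On separable data, an attack that is only occasionally near-optimal is enough to train a network that withstands the optimal attack. This removes the $\beta$-relaxation of [MA23] and gives a nearly optimal rate in $\epsilon$. Our results are theoretical; we have not tested the attack empirically or optimized constants. Two questions remain.

**Dependence on the margin gap.** For general initializations and $\beta=0$, our bound contains the factor $e^{O(\rho^2)}$. Theorem 3.7 removes it for small initializations. Theorem 3.8 does not address it, because $\rho$ is constant there. We do not know whether polynomial dependence on $\rho$ is possible when $\nu\omega$ is of order one.

**Unmodified PGD.** Proposition 3.9 shows that PGD started at $x$ can be exponentially slow in $\omega$. It does not decide whether, for a fixed initialization, that attack eventually drives the true robust error to zero.

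## References

[ADV19] P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

[BGMSS18] A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

[CRWP19] Z. Charles, S. Rajput, S. Wright, D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.

[CWM+24] Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. arXiv:2406.08654, 2024.

[Din16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

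[FCG21] S. Frei, Y. Cao, Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. *ICML*, 2021.

[FP26] Y. Feng, A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.

[GCL+19] R. Gao, T. Cai, H. Li, C.-J. Hsieh, L. Wang, J. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

[JT18] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[KBD+17] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[LLWA21] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*, 2021.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

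[LT23] J. Li, M. Telgarsky. On achieving optimal adversarial test error. *ICLR*, 2023.

[LXXZ20] Y. Li, E. X. Fang, H. Xu, T. Zhao. Implicit bias of gradient descent based adversarial training on separable data. *ICLR*, 2020.

[MA23] P. Mianjy, R. Arora. Robustness guarantees for adversarially trained neural networks. *NeurIPS*, 2023. Statement numbers refer to the version titled *Convergence Guarantees for Adversarial Training on Linearly Separable Data*.

[MBG18] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[MMS+18] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[MR17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[Nes15] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

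[PTJ86] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

[RSL18] A. Raghunathan, J. Steinhardt, P. Liang. Certified defenses against adversarial examples. *ICLR*, 2018.

[SND18] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[SZS+14] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

[WBTY24] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[WK18] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.

[WZA24] Y. Wang, K. Zhang, R. Arora. Benign overfitting in adversarial training of neural networks. *ICML*, 2024.

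[YR03] A. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.

[ZFG21] D. Zou, S. Frei, Q. Gu. Provable robustness of adversarial training for learning halfspaces with noise. *ICML*, 2021.

[ZPD+20] Y. Zhang, O. Plevrakis, S. Du, X. Li, Z. Song, S. Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. *NeurIPS*, 2020.

## A Appendix

| Symbol | Meaning |
|---|---|
| $B=R+\nu$ | upper bound on $\lVert\delta_t\rVert$ |
| $\mu=\alpha(\gamma-\nu)$ | effective margin |
| $z_t,\ g_t$ | attacked margin and update weight $1/(1+e^{z_t})$ |
| $\Lambda,\ S$ | bounds on $\lVert W_t\rVert_F$ and $\sum_tg_t$, defined in (3) |
| $h_s$ | convex upper bound on $yf_W$, defined in (2) |

Row by row, the update of Algorithm 2 reads

$$w_{r,t+1}=w_{r,t}+\eta g_t\,y_ta_r\,\sigma'(w_{r,t}\cdot\delta_t)\,\delta_t.\tag{5}$$

We begin with the deterministic part of the attack. The argument is the standard one for convex functions whose subgradients have bounded variation (see, e.g., [Nes15]).

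**Lemma A.1.** *Let $L=(1-\alpha)\|W\|_F>0$. For any slopes $s$, step 3 of Algorithm 1 yields*

$$yf_W(\delta_{\rm atk})\le\min_{\delta\in\Delta(x)}h_s(\delta)+\frac{\nu L}{\sqrt K}.$$

*Proof.* Let $p_k=\nabla h_s(\delta^k)$, which is a subgradient of $h_s$, and let $d_k=\|\delta^{k+1}-\delta^k\|$. Any two slopes differ by at most $1-\alpha$, so

$$\|p_{k+1}-p_k\|\le\frac{1-\alpha}{\sqrt m}\sum_r\|w_r\|\le L.$$

Fix $\delta\in\Delta(x)$. Using convexity at $\delta^{k+1}$ and at $\delta^k$,

$$h_s(\delta^{k+1})-h_s(\delta)\le p_{k+1}\cdot(\delta^{k+1}-\delta^k)+p_k\cdot(\delta^k-\delta)\le p_k\cdot(\delta^{k+1}-\delta)+Ld_k.$$

The optimality condition for the projection gives

$$2\lambda\,p_k\cdot(\delta^{k+1}-\delta)\le\|\delta^k-\delta\|^2-\|\delta^{k+1}-\delta\|^2-d_k^2.$$

Also, $Ld_k-d_k^2/(2\lambda)\le\lambda L^2/2$. Averaging over $k$ and using $\|\delta^0-\delta\|\le\nu$, we get

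$$\min_{k\in[K]}h_s(\delta^k)-h_s(\delta)\le\frac{\nu^2}{2\lambda K}+\frac{\lambda L^2}2=\frac{\nu L}{\sqrt K}.$$

The claim follows because $yf_W\le h_s$. ∎

*Proof of Theorem 3.2.* If $L=0$, the attack is exact, so assume $L>0$. Let $\delta_*=x+u$ minimize $yf_W$ on $\Delta(x)$. Define the seminorm $\psi(v)=m^{-1/2}\sum_r|w_r\cdot v|$. By (2),

$$h_s(\delta_*)-yf_W(\delta_*)=\frac1{\sqrt m}\sum_{r\in\mathcal N}\big(\sigma'(w_r\cdot\delta_*)-s_r\big)\,w_r\cdot\delta_* .$$

A term can be nonzero only if one of $w_r\cdot(x+u)$ and $w_r\cdot(x+\xi)$ is negative and the other is nonnegative. In that case $|w_r\cdot\delta_*|\le|w_r\cdot(\xi-u)|$. Therefore

$$h_s(\delta_*)\le yf_W(\delta_*)+(1-\alpha)\,\psi(\xi-u).\tag{6}$$

Let $\mathcal C=\{v:\psi(v)\le2\nu\|W\|_F/\sqrt K\}$. Since $\mathbb E|w_r\cdot\xi|\le\nu\|w_r\|/\sqrt K$, we have $\mathbb E\psi(\xi)\le\nu\|W\|_F/\sqrt K$. Markov's inequality gives $\mathbb P\{\xi\in\mathcal C\}\ge1/2$.

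Now shift the Gaussian density, and use $\mathcal C=-\mathcal C$ and $\|u\|\le\nu$:

$$\begin{aligned}\mathbb P\{\xi-u\in\mathcal C\}&=e^{-K\|u\|^2/(2\nu^2)}\,\mathbb E\big[\mathbf 1_{\mathcal C}(\xi)\,e^{-K\xi\cdot u/\nu^2}\big]\\&=e^{-K\|u\|^2/(2\nu^2)}\,\mathbb E\big[\mathbf 1_{\mathcal C}(\xi)\cosh(K\xi\cdot u/\nu^2)\big]\ \ge\ \tfrac12e^{-K/2}.\end{aligned}$$

On this event, (6) gives $h_s(\delta_*)\le yf_W(\delta_*)+2\nu L/\sqrt K$. Lemma A.1 adds at most $\nu L/\sqrt K$. ∎

*Proof of Lemma 3.10.* Clearly $\|W_1\|_F\le\Lambda$. Fix $t\in[T]$, and write $S_t=\sum_{i\le t}g_i$ and $N=\|W_{t+1}\|_F$.

Let $V$ have rows $a_rv_*$, so that $\|V\|_F=1$. Since $y_i\,v_*\cdot\delta_i\ge\gamma-\nu$ and $\sigma'\ge\alpha$, equation (5) gives $\langle W_{i+1}-W_i,V\rangle\ge\eta\mu g_i$. Summing over $i\le t$,

$$\eta\mu S_t\le\omega+N.\tag{7}$$

Next, $\langle\nabla_Wf_W(\delta),W\rangle=f_W(\delta)$ and $\|\nabla_Wf_W(\delta)\|_F\le\|\delta\|$. Using $g_i\le1$, we obtain

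$$\|W_{i+1}\|_F^2\le\|W_i\|_F^2+2\eta g_iz_i+\eta^2B^2g_i.$$

We have $z_i\le\log(1/g_i)$, and $u\log(1/u)\le1/e$ for all $u>0$. Hence

$$g_iz_i\le g_i\log T+g_i\log\frac1{g_iT}\le g_i\log T+\frac1{eT}.$$

Let $J=\eta B^2+2\log T$. Summing over $i\le t$ and applying (7),

$$N^2\le\omega^2+\eta+\eta JS_t\le\omega^2+\eta+\frac J\mu(\omega+N).$$

Equivalently, $(N+\omega)(N-\omega-J/\mu)\le\eta$. If $N>\Lambda=\omega+(J+1)/\mu$, the left side would exceed $(J+1)/\mu^2\ge\eta B^2/\mu^2\ge\eta$. Thus $N\le\Lambda$. Taking $t=T$ in (7) gives $S_T\le S$. ∎

*Proof of Corollary 3.5.* We take $C=2000$. Let $X=\log(eT)$. With $\eta=1/B^2$, definition (3) gives

$$A\le\nu\omega+2\rho X,\qquad S=\frac{2B^2(\omega\mu+X)}{\mu^2}\le2\epsilon QX.$$

Since $Q,q\ge1$, we have $T\le2Qqe^E$. Therefore $X\le2q+E\le q(2+E)$.

Using $K\le1+(3A)^{2/3}$, the subadditivity of $z\mapsto z^{2/3}$, and $\rho^2\le E/C$,

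$$\frac{3K}2\le\frac32+4(\nu\omega)^{2/3}+8(\rho q)^{2/3}+5(\rho E)^{2/3}\le\frac{8E}C+\frac{5E}{C^{1/3}}\le\frac E2 .$$

Theorem 3.4 now gives $\mathbb E\,\varepsilon_{\rm rob}(W_\tau)\le8\epsilon(2+E)e^{-E/2}$. This is at most $\epsilon$ because $E\ge2000$. ∎

*Proof of Corollary 3.6.* With $\eta B^2=1+2\log T$, we have

$$S=\frac{2B^2}{\mu^2}+\frac{2\omega}{\eta\mu}\le\frac{2B^2(1+\omega\mu)}{\mu^2}=2\epsilon Q.\tag{8}$$

Since $3/\sqrt K\le b$, the first bound of Theorem 3.4 is at most $8e^{K/2}\epsilon Q/T\le\epsilon$. ∎

*Proof of Theorem 3.7.* We construct attacks that satisfy

$$z_t\le\min_{\delta\in\Delta(x_t)}y_tf_{W_t}(\delta)+3\qquad\text{for all }t.\tag{9}$$

Given (9), every robust error has $g_t\ge1/(1+e^3)\ge1/22$. Lemma 3.10 then yields $\sum_t\mathbb E\,\varepsilon_{\rm rob}(W_t)\le22S$, which is the first claim. For the second claim, $\omega\mu\le1$ and (8) give $S\le4B^2/\mu^2$. Hence $\omega BS\sqrt m\le1/125$, and the first claim applies.

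Let $U_t=W_t-W_1$, with rows $u_{r,t}$. Put $\Gamma=\omega+\Lambda=\eta\mu S$ and $\zeta=1/(30\Gamma)$. Both $\|W_t\|_F$ and $\|U_t\|_F$ are at most $\Gamma$. Since $S\ge B^2/\mu^2\ge1$, we also have $\omega B\le1/121$.

If $\nu\le15\zeta$, then $\delta_t=x_t$ satisfies (9) by (1). Assume from now on that $\nu>15\zeta$.

*The first step.* Take $\delta_1=x_1$. This satisfies (9) because $\nu\omega\le1$. Moreover $z_1\le\omega B\le1$, so $g_1\ge1/4$.

By (5), iteration $i$ increases $a_rv_*\cdot u_{r,i}$ by at least $\eta g_i\mu/m$. Hence, for all $r$ and all $t\ge2$,

$$\zeta\|u_{r,t}\|\ge\frac{\zeta\eta\mu}{4\sqrt m}=\frac1{120S\sqrt m}>\omega B.\tag{10}$$

Call $(a_r,\sigma'(w_{r,1}\cdot x_1))$ the *type* of neuron $r$. There are at most four types. We maintain the invariant that $u_{r,t}$ depends only on the type of $r$. By (5), it holds at $t=2$.

*Finding a near-optimal point.* Suppose the invariant holds at some $t\ge2$. The neurons with $y_ta_r<0$ have at most two types, so at most four slope vectors $s$ are constant on types. For each of them, run step 3 of Algorithm 1 on the network $f_{U_t}$ with $K=\lceil\nu^2\Gamma^2\rceil$. Let $\delta^\circ$ be the output with the smallest value of $y_tf_{U_t}$. If $\alpha=1$, use an exact minimizer instead.

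One of these slope vectors agrees with the true slopes at a minimizer of $y_tf_{U_t}$. By Lemma A.1, $\delta^\circ$ therefore minimizes $y_tf_{U_t}$ on $\Delta(x_t)$ up to additive error $1$. By (1), $|f_{W_t}-f_{U_t}|\le\omega B\le1/2$ on $\Delta(x_t)$. So $\delta^\circ$ minimizes $y_tf_{W_t}$ up to error $2$.

*Preserving the types.* Let $n_1,\dots,n_4$ be unit vectors along the distinct rows of $U_t$, with repetitions if there are fewer than four. Project $\delta^\circ$ onto the ball of radius $\nu-15\zeta$ about $x_t$. Then, for $j=1,\dots,4$ in order, add $\pm2^{4-j}\zeta\,n_j$ to the current point. Use the sign of its inner product with $n_j$, taking $+$ at zero. Call the result $\delta_t$.

After move $j$, the inner product with $n_j$ has absolute value at least $2^{4-j}\zeta$. The later moves have total length $(2^{4-j}-1)\zeta$. Hence $|n_j\cdot\delta_t|\ge\zeta$ for every $j$.

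The four moves have total length $15\zeta$. Thus $\delta_t\in\Delta(x_t)$ and $\|\delta_t-\delta^\circ\|\le30\zeta=1/\Gamma$. By (1), this changes the margin by at most $1$, which proves (9).

Finally, (10) gives $|u_{r,t}\cdot\delta_t|>\omega B\ge|w_{r,1}\cdot\delta_t|$. Therefore $\sigma'(w_{r,t}\cdot\delta_t)=\sigma'(u_{r,t}\cdot\delta_t)$, which depends only on the type of $r$. By (5), the invariant holds at $t+1$. ∎

*Proof of Theorem 3.8.* Let $c_0,\theta$ be as in Gap-ETH, decreasing $\theta$ if necessary so that it is rational. Take a formula with $n$ variables and $M$ clauses. By repeating literals, and duplicating the whole formula, we may assume that every clause has exactly three literals and that $n\le M=O(n)$.

*Encoding the formula.* Index the coordinates by $0,\dots,n$. For $\delta\in\Delta(2e_0)$, put $p=\delta[0]/2\ge1/2$. Associate the linear form $\lceil\sqrt n\rceil\,\delta[i]$ with variable $i$, and its negative with the negated variable. Let $\phi_{j1},\phi_{j2},\phi_{j3}$ be the forms of the literals in clause $j$. Define

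$$G(\delta)=\sum_{j=1}^M\Big[\big(-p-\phi_{j1}-\phi_{j2}-\phi_{j3}\big)_++\sum_{k=1}^3\big||\phi_{jk}|-p\big|-\theta p\Big].$$

Let $\pi(\delta)$ be the assignment that makes variable $i$ true exactly when $\delta[i]\ge0$. Set $\hat\phi_{jk}=p$ if the corresponding literal is true under $\pi(\delta)$, and $\hat\phi_{jk}=-p$ otherwise. Then $|\phi_{jk}-\hat\phi_{jk}|=\big||\phi_{jk}|-p\big|$.

Since $(\cdot)_+$ is 1-Lipschitz, the first two terms for clause $j$ sum to at least $(-p-\sum_k\hat\phi_{jk})_+$. This equals $2p$ if the clause is violated and $0$ otherwise. Consequently,

$$\pi(\delta)\text{ violates at least }\theta M\text{ clauses}\quad\Longrightarrow\quad G(\delta)\ge p\,\theta M\ge\theta n/2.\tag{11}$$

If the formula is satisfiable, define $\delta_*$ by $\delta_*[0]=2$ and $\delta_*[i]=\pm1/\lceil\sqrt n\rceil$, with signs from a satisfying assignment. Then $\delta_*\in\Delta(2e_0)$ and $G(\delta_*)=-\theta M\le-\theta n$.

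*Realizing $G$ as a network.* For $p\ge0$, we have

$$\big||\phi|-p\big|=|\phi-p|+|\phi+p|-|\phi|-p.$$

We also have

$$|z|=\frac{\sigma(z)+\sigma(-z)}{1-\alpha},\qquad z=\frac{\sigma(z)-\sigma(-z)}{1+\alpha},\qquad(z)_+=\frac{z+|z|}2.$$

After collecting multiples of $p$, each clause contributes eleven terms, and each term needs two neurons. So on $\Delta(2e_0)$ we can write $G(\delta)=\sum_{i=1}^{22M}c_i\,\sigma(v_i\cdot\delta)$ with rational data, $|c_i|=O(1)$ and $\|v_i\|=O(\sqrt n)$.

Let $m$ be the least perfect square with $m\ge44M$, and let $a$ have at least $22M$ entries of each sign. Give term $i$ its own neuron, with output sign $\operatorname{sgn}(c_i)$ and row $\sqrt m\,|c_i|\,v_i$. Set all other rows to zero. Then $f_{W_1}=G$ on $\Delta(2e_0)$. For a suitable constant $C$, we have $m\le Cn$ and $\|W_1\|_F\le Cn^{3/2}$.

*Training stalls unless the attack finds a good assignment.* Choose

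$$0<c<\min\Big\{c_0,\ \frac\theta4,\ \frac{\theta}{2(C+1)}\Big\}.$$

An algorithm running in time $2^{cn}$ outputs $T\le2^{cn}$ attacks. Suppose that the formula is satisfiable, but every $\pi(\delta_t)$ violates at least $\theta M$ clauses.

We claim that $\|W_t-W_1\|_F\le1$ for all $t$ when $n$ is large. Assume this holds up to time $t$. Since $B=3$, equations (1) and (11) give $z_i\ge\theta n/2-3$ for $i\le t$. Therefore

$$\|W_{t+1}-W_1\|_F\le3\sum_{i\le t}\eta_ig_i\le3\cdot2^{2cn}e^{3-\theta n/2}\le1,$$

which proves the claim by induction. For every $t$ and large $n$, it follows that

$$f_{W_t}(\delta_*)\le-\theta n+3\le-\frac{\theta n}2\le-c(C+1)n\le-\beta\|W_t\|_F.$$

Thus $\varepsilon_\beta(W_t)=1$ throughout, and the algorithm does not succeed.

Now suppose an algorithm as in the theorem existed. Run it twice, and accept if some $\pi(\delta_t)$ violates fewer than $\theta M$ clauses. This accepts satisfiable formulas with probability at least $3/4$. It never accepts a formula in which every assignment violates at least $\theta M$ clauses. Its running time is $2^{cn}\operatorname{poly}(n)$, contradicting Gap-ETH. ∎

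*Proof of Proposition 3.9.* Let $\mathcal D$ be the point mass at $((2,0),+1)$. Take $a_1=a_2=-1/\sqrt2$ and rows $\sqrt2\,(-p,\pm u)$. Initially let $p=p_1>0$ and $u=10p_1/(1-\alpha)$, with $p_1=\Theta(\omega)$ chosen so that $\|W_1\|_F=\omega$.

On the segment $\{\delta\in\Delta(x):\delta[1]=0\}$, we have $f_W(\delta)=2\alpha p\,\delta[0]$, and the input gradient is $(2\alpha p,0)$. So PGD started at $x$ never leaves this segment.

By (5), each update preserves the form of the rows and leaves $u$ unchanged. It increases $p$ by $\eta g_t\alpha\,\delta_t[0]/2\le e^{-2\alpha p_1}/6$. Hence $p\le2p_1$ for the first $6p_1e^{2\alpha p_1}$ iterations. During that time,

$$f_W\big((2,1)\big)=2(1+\alpha)p-(1-\alpha)u\le8p_1-10p_1<0.$$

Since $(2,1)\in\Delta(x)$, the robust error equals $1$. ∎
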